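# High-Dimensional Simulation Optimization with Bottlenecks: The Limits of Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse grids optimize a response surface of dominating mixed smoothness $m$ at a rate whose exponent does not depend on the dimension $d$. We determine how far this extends to *bottleneck surfaces*, which are minima of $k$ such functions, when only the minimum is observed. The Jackson network example of Ding, Tuo, and Zhang (2021) is of this type. Let $\nu=m-\frac12$. Already for $k=2$, every algorithm confined to $O(N)$ predetermined points, including theirs, has a worst-case optimality gap of order at least $N^{-\nu/d}$. Sequential sampling does far better: for $k\le d$, the noise-free minimax rate is $N^{-\nu/k}$ up to logarithmic factors. The adaptivity required has a sharp threshold. With or without noise, $r$ stages of sampling achieve a rate exponent independent of $d$ if and only if $r\ge k$. For any formula of minima and maxima that does not reduce to a minimum, no algorithm achieves such an exponent.

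## 1. Introduction

The performance of a system is often set by its scarcest resource. In a fluid model of a production line, the throughput is the smallest of the station capacities. In a queueing network, the admissible arrival rate is set by the most heavily loaded station. Each resource responds smoothly to the decision variables, but the response surface has a kink wherever the bottleneck moves from one resource to another.

Ding, Tuo, and Zhang (2021), hereafter DTZ, developed a simulation optimization (SO) algorithm called KEIBS from Brownian field kernels and sparse grids. For surfaces of dominating mixed smoothness, the dimension enters its convergence rate only through constants and logarithms. They illustrate the breadth of this assumption with a Jackson network whose bottleneck moves.

Mixed smoothness, however, does not permit kinks oblique to the coordinate axes, and the Jackson network can have such kinks. It is natural to ask whether the guarantees of DTZ can be improved to cover them. We show that this is impossible for sparse grids and possible for other designs, and we quantify the cost in samples and in stages.

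### 1.1. Main Contributions

First, we identify the noise-free minimax exponent for the minimum of $k\le d$ functions of mixed smoothness. The optimal rate is the $k$-th root of the rate of DTZ, up to logarithms. Thus the number of potential bottlenecks takes over the role of the dimension. With noise, the $k$-th root of their rate remains attainable, and we prove a lower bound whose exponent is within a factor $2m+1$ of it.

Second, we prove that exactly $k$ stages of sampling are needed for a dimension-free exponent. With $r<k$ stages, the gap is at least of order $N^{-r\nu/d}$. For $m=1$ and two pieces, it follows that KEIBS is no better in the worst case than a full grid. Conversely, we construct a $k$-stage algorithm that learns one more piece value at every surviving point in each stage, without knowing to which piece that value belongs.

Third, we show that minima are the only formulas of minima and maxima for which a dimension-free exponent is possible.

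### 1.2. Related Work

The case $k=1$ is well understood. On convex symmetric classes, deterministic optimization is essentially equivalent to uniform approximation, and adaptivity does not help (Novak 1988). Temlyakov (1993) found the uniform recovery rate under mixed smoothness. For noisy samples in a reproducing kernel Hilbert space (RKHS), Vakili et al. (2021) bound the optimality gap of a nonadaptive design through the information gain, and Ma and Scarlett (2026) prove regret lower bounds for general kernels. Paquier et al. (2026) show that nonadaptive designs are minimax optimal on Hölder classes. Du and Hong (2026) give SO lower bounds under growth conditions. For $k\ge2$, the only earlier guarantees known to us come from Hölder continuity, and their exponents vanish as $d$ grows. Composite Bayesian optimization (Astudillo and Frazier 2019) assumes that the pieces are observed separately.

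Several of our tools are borrowed. Multiplying the pieces to remove their unknown labels goes back at least to Ar et al. (1998). The closest precedent for Algorithm 1 is Weisz et al. (2021), who combine such a product with optimism and the eluder dimension of Russo and Van Roy (2013) in a finite-dimensional planning problem. Proposition 2 uses the determinant argument of Srinivas et al. (2012). Proposition 3 uses the sample-and-discard method of Clarkson (1995) and Kane et al. (2017).

The disjoint-bump lower bounds follow Bull (2011) and Scarlett et al. (2017). Dong et al. (2021) observed that a single maximum can conceal a bump. Hiding later pieces behind earlier ones, and nesting the hard regions, are ideas from parallel convex optimization (Nemirovski 1994, Duchi et al. 2018). To our knowledge, the minimax exponent, the $k$-stage threshold, and Algorithm 2 are new.

Section 2 formulates the problem, and Section 3 introduces the main tools. Section 4 presents the algorithms, Section 5 states the rates, and Section 6 concludes. All proofs are in the supplemental material.

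## 2. Problem Formulation

Let $\mathcal X=[0,1]^d$, let $m\ge1$ be an integer, and put $\nu=m-\frac12$. The space $\mathcal H=\mathcal H^m_{\rm mix}$ has the norm
$$\|g\|^2=\sum_{\alpha\in\{0,\dots,m\}^d}\|\partial^\alpha g\|_{L^2(\mathcal X)}^2 .$$
For $m=1$, it is the RKHS of a Brownian field kernel, with an equivalent norm. Let $\mathcal B$ be its closed unit ball and $b=\sup_{g\in\mathcal B}\|g\|_\infty$, so that $1\le b<\infty$.

**Definition 1 (Bottleneck Surfaces).** $\mathcal F_k=\{\min(g_1,\dots,g_k): g_1,\dots,g_k\in\mathcal B\}$. The $g_i$ are called *pieces*.

Repeating a piece shows that $\mathcal F_k\subseteq\mathcal F_{k+1}$. We wish to maximize an unknown $f\in\mathcal F_k$, and write $f^*=\max_{\mathcal X} f$.

**Assumption 1.** A simulation run at $x$ returns only $f(x)+\xi$. The noise terms are independent $\mathsf{Normal}(0,\sigma^2)$ variables, where $\sigma\ge0$ is known.

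The upper bounds use only sub-Gaussian tails, so they also hold under the noise assumption of DTZ.

An *$r$-stage algorithm* makes at most $N$ runs in $r$ batches and then returns $\hat x\in\mathcal X$. The size and locations of a batch may depend on earlier batches and on a random seed. We take the algorithm to be defined, and to respect its budget, for every sequence of answers. The minimax optimality gap is
$$\mathcal E_N^r(\mathcal F)=\inf_{r\text{-stage algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E[f^*-f(\hat x)].$$
We write $\mathcal E_N=\mathcal E_N^N$ for fully sequential sampling.

Constants $c,C>0$ may depend on $(d,m,k,r,\sigma)$ but not on $N$ or $f$. The notation $\tilde O$ hides logarithmic factors. We also put
$$a_T=T^{-\nu}(\log eT)^{m(d-1)}.$$

## 3. Bottleneck Surfaces

### 3.1. An Example

**Example 1.** In the Jackson network of DTZ (Example 2), the mean cycle time with $k$ stations can be written as
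$$f(x)=\sum_{i=1}^k\frac{c_i}{1-\rho\, w_i(x)/\max_\ell w_\ell(x)}. \tag{1}$$
Here $c_i\ge0$, $\rho=x_d$ is the bottleneck utilization, and $w_i>0$ is the workload per job at station $i$. Each $w_i$ is linear in the product mix $\alpha_1=x_1^2$, $\alpha_2=(1-x_1^2)x_2^2,\dots$. The design space is a closed cube inside $(0,1)^d$.

**Proposition 1.** *The surface (1) is a minimum of $k$ infinitely differentiable functions. It need not belong to $\mathcal H^1_{\rm mix}$, even for $k=2$ and $d=3$.*

Thus the membership in $\mathcal H^1_{\rm mix}$ asserted in that example fails in general. After rescaling, the surface does belong to $\mathcal F_k$ for every $m$.

### 3.2. Root Polynomials

For $g=(g_1,\dots,g_k)\in\mathcal B^k$, define
$$P^g(x,y)=\prod_{i=1}^k\bigl(y-g_i(x)\bigr).$$
The smallest root is $f(x)$. Although $f$ may lie outside $\mathcal H$, the coefficients of $P^g$ lie in $\mathcal H$, because $\mathcal H$ is closed under multiplication (Lemma EC.1).

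To remove roots that are already known, we use divided differences. Put $D_1^g=P^g$ and
$$D^g_{j+1}(x;z_1,\dots,z_j,y)=\frac{D_j^g(x;z_1,\dots,z_{j-1},y)-D_j^g(x;z_1,\dots,z_{j-1},z_j)}{y-z_j}.$$
Each $D_j^g$ is a fixed polynomial of degree at most $k$ in its nodes and in $g_1(x),\dots,g_k(x)$. Hence it is uniformly bounded and Lipschitz for nodes in $[-b,b]$. Also $D^g_{k+1}=1$. If $z_1,\dots,z_j$ are $j$ of the piece values at $x$, then the roots of $D^g_{j+1}$ in $y$ are the other $k-j$.

Let $\mathcal P$ be the set of functions
$$R(x,z)=\sum_{|\beta|\le k^2}h_\beta(x)z^\beta,\qquad z\in[-b,b]^k,\quad \|h_\beta\|\le L.$$
Shorter vectors $z$ are padded with zeros. By Lemma EC.1, we can fix $L\ge2$ so that $\mathcal P$ contains
$$P^g(x,z_1)\quad\text{and}\quad\prod_{i=1}^kD_j^{g^{(i)}}\bigl(x;z_1,\dots,z_{j-1},g_i(x)\bigr) \tag{2}$$
for all $g,g^{(1)},\dots,g^{(k)}\in\mathcal B^k$ and $j\le k$.

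**Proposition 2.** *There is a constant $C_0$ with the following property. For any $T\ge1$ and any points $(x_t,\zeta_t)\in\mathcal X\times[-b,b]^k$, $t=1,\dots,T$, some index $t$ satisfies*
$$|R(x_t,\zeta_t)|\le C_0a_T+\sqrt T\max_{s<t}|R(x_s,\zeta_s)|\qquad\text{for all }R\in\mathcal P.$$

An empty maximum of absolute values is zero. No regularity of $\zeta_t$ as a function of $x_t$ is required, which is why the proposition applies to surfaces with kinks.

## 4. Algorithms

### 4.1. Structure

Both algorithms use *$\delta$-accurate samples*, meaning numbers $y\in[-b,b]$ with $|y-f(x)|\le\delta$. In the noisy case, these are obtained with high probability by averaging replications and clipping. If a set of hypotheses below becomes empty, which can happen only after an inaccurate sample, the algorithm stops with an arbitrary output.

Algorithm 1 is sequential and samples wherever the surface could be highest. Algorithm 2 uses $k$ stages. After stage $j$, it holds approximations $z_1(x),\dots,z_j(x)$ to $j$ of the piece values at each surviving point $x$. Their minimum is an approximate upper bound on $f(x)$.

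The next stage then has one of two effects at each design point. If the sample is close to the upper bound, every point with a smaller upper bound can be discarded. If it is well below, it must come from a piece that has not yet been counted. Choosing the design in decreasing order of the upper bounds lets one batch serve both purposes.

### 4.2. Details

**Algorithm 1 (Sequential Sampling).** *Input:* $T$ and an accuracy $\delta\ge0$. For $t=1,\dots,T$:

1. Choose $(f_t,x_t)$ to maximize $f'(x)$ over $x\in\mathcal X$ and over all $f'\in\mathcal F_k$ with $|f'(x_s)-y_s|\le\delta$ for $s<t$.
2. Take a $\delta$-accurate sample $y_t$ at $x_t$.

*Output:* the $x_t$ with the largest $y_t$.

The maximum in Step 1 exists because $\mathcal B$ is compact in the uniform norm.

**Algorithm 2 ($k$-Stage Sampling).** *Input:* $\gamma\in(0,1)$. Set
$$e_k=\gamma^k,\qquad e_{j-1}=e_j^{4k},\qquad T_j=\lceil e_j^{-3k}\rceil,\qquad \eta_j=e_{j-1}\gamma^{-k}\qquad(1\le j\le k).$$
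Let $A_0$ be a finite grid such that $\max_{A_0}f\ge f^*-\gamma$ for all $f\in\mathcal F_k$, and put $U_0=+\infty$. In stage $j=1,\dots,k$, write $z(x)=(z_1(x),\dots,z_{j-1}(x))$ and do the following.

1. *Design.* Start with $S_j=\emptyset$ and scan $A_{j-1}$ in nonincreasing order of $U_{j-1}$. Add $x$ to $S_j$ unless the current $S_j$ satisfies
$$|R(x,z(x))|\le C_0a_{T_j}+\sqrt{T_j}\max_{s\in S_j}|R(s,z(s))|\quad\text{for all }R\in\mathcal P. \tag{3}$$
2. *Sample.* In one batch, take an $e_0$-accurate sample $y_s$ at each $s\in S_j$. Let $Y_j$ be the largest sample from stages $1,\dots,j$.
3. *Discard.* Set $A_j=\{x\in A_{j-1}:U_{j-1}(x)>Y_j+2\gamma\}$.
4. *Extract a root.* Set
$$\mathcal V_j=\{g'\in\mathcal B^k:\ |D_j^{g'}(s;z(s),y_s)|\le\eta_j\ \text{ for all }s\in S_j\cap A_j\}.$$
For $x\in A_j$, let $z_j(x)$ minimize $\sup_{g'\in\mathcal V_j}|D_j^{g'}(x;z(x),y)|$ over $y\in[-b,b]$. Put $U_j(x)=\min_{l\le j}z_l(x)$.

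*Output:* a maximizer of $U_k$ on $A_k$ if that maximum exceeds $Y_k$, and otherwise the point with the largest sample.

These algorithms establish sample complexity. We do not claim that they are computationally efficient.

## 5. Asymptotic Analysis

### 5.1. Noise-free Samples

The root polynomial of the optimistic surface $f_t$ vanishes on all earlier data. At the new data point, its modulus is at least $(f^*-f(x_t))^k$. Proposition 2 turns this into an upper bound. For the lower bound, each piece restricts a bump in a different coordinate.

**Theorem 1.** *Suppose that $\sigma=0$ and $1\le k\le d$. Then*
$$cN^{-\nu/k}\le\mathcal E_N(\mathcal F_k)\le CN^{-\nu/k}(\log eN)^{m(d-1)/k}.$$
*Algorithm 1 attains the upper bound, which also holds for $k>d$.*

### 5.2. Noisy Samples

**Theorem 2.** *Suppose that $\sigma>0$ and $1\le k\le d$. Then*
$$cN^{-\nu/(k+2\nu)}\le\mathcal E_N(\mathcal F_k)=\tilde O\bigl(N^{-\nu/(2k(\nu+1))}\bigr).$$

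For $m=1,2$, the upper bounds are the $k$-th roots of the rates $N^{-1/6}$ and $N^{-3/10}$ of DTZ. Both exponents in Theorem 2 are of order $1/k$, but they do not match. For $k=1$, the lower one is correct, by the bound of Vakili et al. (2021).

### 5.3. Limited Number of Stages

The next lower bound uses a chain of nested cubes. Each piece reveals the location of the next cube, and the following piece is visible only inside that cube.

**Theorem 3.** *Suppose that $\sigma\ge0$ and $1\le r<k$. Then $\mathcal E_N^r(\mathcal F_k)\ge cN^{-r\nu/d}$.*

**Corollary 1.** *Every algorithm whose design points lie in a predetermined set of size $O(N)$ has a worst-case gap of order at least $N^{-\nu/d}$ on $\mathcal F_2$. This includes KEIBS with any kernel and any tuning parameters.*

For $m=1$ and $\sigma=0$, KEIBS is therefore limited to $N^{-1/(2d)}$ on $\mathcal F_2$, whereas the optimal rate is $\tilde O(N^{-1/4})$. One stage per piece is enough to remove the dimension from the exponent.

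**Theorem 4.** *Suppose that $\sigma\ge0$, and let $\kappa=(4k)^{-(k+1)}$. For all $d$, $m$, and $k$, Algorithm 2 yields $\mathcal E_N^k(\mathcal F_k)\le CN^{-\kappa}$.*

By Theorems 3 and 4, a single positive exponent is attainable with $r$ stages in every dimension **if and only if $r\ge k$**. We have not optimized $\kappa$. In the noise-free Brownian field case, the exponent in Theorem 3 is also asymptotically sharp as $d\to\infty$.

**Proposition 3.** *Suppose that $m=1$ and $\sigma=0$. For all fixed $r,k\ge1$, $\ \mathcal E_N^r(\mathcal F_k)=\tilde O\bigl(N^{-r\nu/(d+rk)}\bigr)$.*

### 5.4. Other Kinks

Systems with redundant components lead to maxima as well as minima.

**Proposition 4.** *Let $\Phi$ be a formula built from $k$ variables by minima and maxima, and let $\mathcal F_\Phi=\{\Phi(g_1,\dots,g_k):g\in\mathcal B^k\}$. Unless $\Phi$ equals the minimum of a subset of its variables,*
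$$\mathcal E_N(\mathcal F_\Phi)\ge cN^{-\nu/d}\ \ \text{if }\sigma=0,\qquad \mathcal E_N(\mathcal F_\Phi)\ge cN^{-\nu/(d+2\nu)}\ \ \text{if }\sigma>0.$$

**Remark 1.** The hard surfaces in the proof have the form $\max(0,g)$, so their negatives lie in $\mathcal F_2$. The same lower bounds therefore hold for the uniform error of any surrogate $\tilde f$ on $\mathcal F_2$. DTZ bound the optimality gap by $2\|f-\tilde f\|_\infty$. No argument of that form can give a dimension-free exponent for $k\ge2$, whatever the design.

### 5.5. Summary of Convergence Rates

**Table 1.** Worst-case gap on $\mathcal F_k$ for $2\le k\le d$, without logarithmic factors.

| Sampling | Noise? | Lower bound | Upper bound |
|---|---|---|---|
| Sequential | No | $N^{-\nu/k}$ | $N^{-\nu/k}$ |
| Sequential | Yes | $N^{-\nu/(k+2\nu)}$ | $N^{-\nu/(2k(\nu+1))}$ |
| $k$ stages | Either | as for sequential | $N^{-\kappa}$ |
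| $r<k$ stages | Either | $N^{-r\nu/d}$ | $N^{-r\nu/(d+rk)}$ if $m=1$, $\sigma=0$ |
| KEIBS | Either | $N^{-\nu/d}$ | |

## 6. Concluding Remarks

For a surface of mixed smoothness, a design fixed in advance already attains the optimal exponent. A moving bottleneck changes this. Dimension-free exponents remain possible, but each potential bottleneck requires its own stage of sampling and, without noise, costs as much as one dimension.

Three questions remain open. The first is the exact exponent with noise when $k\ge2$. The second is the best exponent with exactly $k$ stages. The third is whether practical acquisition functions can be built from root polynomials.

## References

Ar S, Lipton RJ, Rubinfeld R, Sudan M (1998) Reconstructing algebraic functions from mixed data. *SIAM J. Comput.* 28.

Astudillo R, Frazier PI (2019) Bayesian optimization of composite functions. *ICML*.

Bull AD (2011) Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12.

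Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields and sparse grids. arXiv:2107.08595.

Dong K, Yang J, Ma T (2021) Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.

Du J, Hong LJ (2026) Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965.

Duchi J, Ruan F, Yun C (2018) Minimax bounds on stochastic batched convex optimization. *COLT*.

Kane DM, Lovett S, Moran S, Zhang J (2017) Active classification with comparison queries. *FOCS*.

Ma C, Scarlett J (2026) A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

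Novak E (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Paquier T, Tsybakov AB, Portier F, Kalan MM (2026) Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Srinivas N, Krause A, Kakade SM, Seeger MW (2012) Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inform. Theory* 58.

Temlyakov VN (1993) On approximate recovery of functions with bounded mixed derivative. *J. Complexity* 9.

Vakili S, Bouziani N, Jalali S, Bernacchia A, Shiu D (2021) Optimal order simple regret for Gaussian process bandits. *NeurIPS*.

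Weisz G, Amortila P, Janzer B, Abbasi-Yadkori Y, Jiang N, Szepesvári C (2021) On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.

---

# Supplemental Material

## EC.1. Function Spaces

The following facts are standard. We include proofs for completeness.

**Lemma EC.1.** *Let $\mu_j=j^{-2m}(\log ej)^{2m(d-1)}$.*

(i) *There are functions $\phi_j$ with $\|\phi_j\|_\infty^2\le\mu_j$ such that every $g\in\mathcal H$ equals $\sum_j\theta_j\phi_j$ for some $\theta$ with $\|\theta\|_{\ell^2}\le C\|g\|$.*

(ii) *Every $g\in\mathcal B$ satisfies $|g(x)-g(x')|\le C|x-x'|^{1/2}$, and $\mathcal B$ is compact in $C(\mathcal X)$.*

(iii) *$\|gh\|\le C\|g\|\|h\|$ for all $g,h\in\mathcal H$.*

*Proof.* (i) The space $\mathcal H$ is the $d$-fold tensor product of $H^m(0,1)$. Apply a bounded extension to $2\pi$-periodic $H^m$ in each coordinate. This gives
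$$g(x)=\sum_{\ell\in\mathbb Z^d}\theta_\ell\prod_{i=1}^d(1+|\ell_i|)^{-m}\varphi_{\ell_i}(x_i),\qquad\|\theta\|_{\ell^2}\le C\|g\|,$$
where $\varphi_n(t)=\cos nt$ for $n\ge0$ and $\varphi_n(t)=\sin nt$ for $n<0$. At most $Cu(\log eu)^{d-1}$ indices satisfy $\prod_i(1+|\ell_i|)\le u$. Hence the $j$-th smallest product is at least $cj/(\log ej)^{d-1}$. Ordering the terms and rescaling by a constant proves (i).

(ii) Change one coordinate at a time in the expansion. The Cauchy–Schwarz inequality and the bound $\sum_n(1+|n|)^{-2}\min(1,n^2t^2)\le C|t|$ give the Hölder estimate. Compactness follows from the Arzelà–Ascoli theorem and the weak compactness of $\mathcal B$.

(iii) By density, assume that $g$ and $h$ are smooth. Consider a Leibniz term $\partial^\beta g\,\partial^{\alpha-\beta}h$, and let $J=\{i:\beta_i<m\}$. For $i\notin J$ we have $\alpha_i-\beta_i=0<m$. The embedding $H^1(0,1)\subset L^\infty$, applied coordinatewise, gives
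$$\int\sup_{x_J}|\partial^\beta g|^2\,dx_{J^c}\le C\|g\|^2,\qquad\int\sup_{x_{J^c}}|\partial^{\alpha-\beta}h|^2\,dx_J\le C\|h\|^2.$$
The squared $L^2$ norm of the term is at most the product of these two integrals. ∎

### EC.1.1. Proof of Proposition 1

Let $\bar\rho<1$ be the largest utilization in the design space. Choose a smooth nondecreasing $\chi$ on $\mathbb R$ with $\chi(t)=1/(1-t)$ for $t\le(1+\bar\rho)/2$. The function $\Psi(x,w)=\sum_ic_i\chi(\rho w_i(x)/w)$ is nonincreasing in $w>0$. Hence $f=\min_\ell g_\ell$, where $g_\ell(x)=\Psi(x,w_\ell(x))$ is smooth.

Now take two stations with unit service rates and three job classes. Let the expected visit counts be $(2,1,1)$ at station 1 and $(1,2,1)$ at station 2. Then $c_1,c_2>0$ and
$$w_1=1+x_1^2,\qquad w_2=1+(1-x_1^2)x_2^2.$$
The surface $\Gamma=\{w_1=w_2\}$ passes through $(x_1,x_2)=(\frac35,\frac34)$, so it crosses the design space $[\frac1{10},\frac9{10}]^3$.

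Put $v=g_1-g_2$. On $\Gamma$ we have $\nabla v=\partial_w\Psi\,\nabla(w_1-w_2)$ with $\partial_w\Psi<0$. Moreover,
$$\partial_1(w_1-w_2)=2x_1(1+x_2^2)\ne0,\qquad\partial_2(w_1-w_2)=-2(1-x_1^2)x_2\ne0.$$
Since $f=g_1-\max(v,0)$, the distribution $\partial_1\partial_2f$ has a singular part on $\Gamma$ with nonzero surface density $-\partial_1v\,\partial_2v/|\nabla v|$. It is therefore not in $L^2$. ∎

### EC.1.2. Proof of Proposition 2

Define $p_t=(\zeta_t^\beta\phi_j(x_t))_{\beta,j}\in\ell^2$. By Lemma EC.1(i), each $R\in\mathcal P$ has a vector $\theta$ with $\|\theta\|_{\ell^2}\le C$ and $R(x_t,\zeta_t)=\langle\theta,p_t\rangle$ for all $t$.

Let $\lambda=\Lambda T\mu_T=\Lambda a_T^2$, with $\Lambda$ to be chosen, and let $V_t=I+\lambda^{-1}\sum_{s\le t}p_sp_s^\top$. The rank-one update formula gives
$$\det V_T=\prod_{t=1}^T\bigl(1+p_t^\top(\lambda V_{t-1})^{-1}p_t\bigr).$$
Hadamard's inequality extends to $V_T$ by truncation, and it gives
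$$\log\det V_T\le C\sum_{j\ge1}\log\Bigl(1+\frac{C\mu_j}{\Lambda\mu_T}\Bigr).$$

For $j\le T$ we have $\mu_j/\mu_T\le(T/j)^{2m}$. For $j>T$ we have
$$\mu_j/\mu_T\le(T/j)^{2m}\bigl(1+\log(j/T)\bigr)^{2m(d-1)}\le C(T/j)^{3/2}.$$
Comparing the sum with the integral of a decreasing function yields
$$\log\det V_T\le CT\int_0^\infty\log\Bigl(1+\frac{C(u^{-2m}+u^{-3/2})}{\Lambda}\Bigr)du.$$
The integral tends to zero as $\Lambda\to\infty$, by dominated convergence. Fix $\Lambda$, independently of $T$, so that $\det V_T\le2^T$.

Some $t$ then satisfies $p_t^\top(\lambda V_{t-1})^{-1}p_t\le1$. For this $t$ and every $\theta$, the Cauchy–Schwarz inequality gives
$$\langle\theta,p_t\rangle^2\le\lambda\|\theta\|_{\ell^2}^2+\sum_{s<t}\langle\theta,p_s\rangle^2.$$
Taking square roots completes the proof. ∎

## EC.2. Lower Bounds

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. For a cube $Q=\prod_i[q_i,q_i+h]\subseteq\mathcal X$, define
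$$u_Q(x)=\sum_{i=1}^d\Bigl(1-\psi\Bigl(\frac{x_i-q_i}{h}\Bigr)\Bigr).$$
Write $Q^\circ$ for the interior of $Q$. The *core* of $Q$ is the concentric cube with side $h/2$. Then
$$0\le u_Q\le d,\qquad u_Q=0\text{ on the core},\qquad u_Q\ge1\text{ outside }Q^\circ,\qquad\|u_Q\|\le Ch^{-\nu}. \tag{EC.1}$$
The norm bound holds because each summand depends on only one coordinate.

**Lemma EC.2.** *Let $p\ge1$ be an integer. Suppose that for every integer $M\ge1$, the class $\mathcal F$ contains $M^p$ nonnegative functions with maximum $\epsilon=cM^{-\nu}$ whose positivity sets $B_i$ are disjoint. Then $\mathcal E_N(\mathcal F)\ge c'N^{-\nu/p}$ if $\sigma=0$, and $\mathcal E_N(\mathcal F)\ge c'N^{-\nu/(p+2\nu)}$ if $\sigma>0$.*

*Proof.* Put $K=M^p$, draw $i$ uniformly, and compare with a run on the zero function.

If $\sigma=0$, choose $M\asymp N^{1/p}$ with $K\ge2(N+1)$. With probability at least $\frac12$, the set $B_i$ contains neither a design point nor the output of that run. The run on the $i$-th function is then identical, and its gap is $\epsilon$.

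If $\sigma>0$, choose $M\asymp N^{1/(p+2\nu)}$ with $K\ge4$ and $N\epsilon^2\le K\sigma^2/4$. Let $N_i$ count the runs in $B_i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\epsilon^2\mathbb E_0N_i/(2\sigma^2)$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb P_i(\hat x\in B_i)\le\frac1K+\sqrt{\frac{N\epsilon^2}{4K\sigma^2}}\le\frac12.$$
In both cases, the average gap is at least $\epsilon/2$. ∎

### EC.2.1. Proof of the Lower Bounds in Theorems 1 and 2

For $n\in\{0,\dots,M-1\}^k$, take the pieces $g_i(x)=\epsilon\psi(Mx_i-n_i)$, $i=1,\dots,k$. They lie in $\mathcal B$ for $\epsilon=cM^{-\nu}$. Their minimum is nonnegative and has maximum $\epsilon$. It is positive only where $n_i<Mx_i<n_i+1$ for all $i\le k$. Apply Lemma EC.2 with $p=k$. ∎

### EC.2.2. Proof of Theorem 3

**Construction.** Let $M=\lceil(4N)^{1/d}\rceil$ and $Q_0=\mathcal X$. For $j=1,\dots,r$, split the core of $Q_{j-1}$ into $M^d$ equal cubes and choose $Q_j$ uniformly among them. Finally, split the core of $Q_r$ into $2^d$ equal cubes and choose $Q_{r+1}$ uniformly. Define
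$$g_1=-\epsilon u_{Q_1},\qquad g_j=\epsilon\,(d\,u_{Q_{j-1}}-u_{Q_j})\quad(2\le j\le r+1).$$
The smallest cube has side $(2M)^{-r}/4$. By (EC.1), all the pieces lie in $\mathcal B$ for $\epsilon=cM^{-r\nu}$. Put $f_j=\min(g_1,\dots,g_j)$, which depends only on $Q_1,\dots,Q_j$. Let $f=f_{r+1}\in\mathcal F_k$.

**Later pieces are hidden.** If $x\notin Q_j^\circ$ and $i>j\ge1$, then $u_{Q_{i-1}}(x)\ge1$. Hence $g_i(x)\ge0\ge g_1(x)$, and so
$$f=f_j\quad\text{outside }Q_j^\circ. \tag{EC.2}$$

**Good points lie in the last cube.** We have $f\le g_1\le0$, and $f=0$ on the core of $Q_{r+1}$. Thus $f^*=0$. If $f(x)=-t\epsilon$, then $u_{Q_1}(x)\le t$ and $u_{Q_j}(x)\le d\,u_{Q_{j-1}}(x)+t$ for $j\ge2$. Consequently $u_{Q_{r+1}}(x)\le(r+1)d^rt$, which gives
$$f^*-f(x)\ge\frac{\epsilon}{(r+1)d^r}\quad\text{outside }Q_{r+1}^\circ. \tag{EC.3}$$

**Coupling.** Consider an auxiliary run with the same seed and noise, in which batch $j$ is answered using $f_j$ in place of $f$. In that run, batch $j$ and its size $N_j$ are determined by $Q_1,\dots,Q_{j-1}$, the seed, and the noise. The batch therefore meets $Q_j^\circ$ with probability at most $\mathbb EN_j/M^d$. These probabilities sum to at most $N/M^d\le\frac14$.

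The auxiliary output is determined by $Q_1,\dots,Q_r$, the seed, and the noise. It lies in $Q_{r+1}^\circ$ with probability at most $\frac12$.

With probability at least $\frac14$, none of these events occurs. In that case, (EC.2) and induction on $j$ show that the true run coincides with the auxiliary run. By (EC.3), the expected gap under the random $f$ is at least $\epsilon/(4(r+1)d^r)\ge cN^{-r\nu/d}$. ∎

### EC.2.3. Proof of Corollary 1

A noise-free one-stage algorithm can evaluate $f$ on the whole predetermined set. It can then simulate the given algorithm, generating any noise itself. Apply Theorem 3 with $r=1$, $k=2$, and budget $O(N)$.

KEIBS samples only on the sparse grid of level $\tau+1$, where the grid of level $\tau$ has at most $N$ points. The level-$\tau$ grid has size of order $2^\tau\tau^{d-1}$, so the next level has $O(N)$ points. ∎

### EC.2.4. Proof of Proposition 4

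By distributivity, $\Phi(g)=\max_{I\in\mathcal I}\min_{i\in I}g_i$, where no member of $\mathcal I$ contains another. If $\Phi$ is not a minimum, there are distinct $I,J\in\mathcal I$.

Split $\mathcal X$ into $M^d$ equal cubes and let $Q$ be one of them. Put $v=\epsilon(1-u_Q)\le\epsilon$, with $\epsilon=cM^{-\nu}$. Set $g_i=\epsilon$ for $i\in I\cap J$, set $g_i=v$ for $i\in J\setminus I$, and set $g_i=0$ otherwise. These functions lie in $\mathcal B$.

The terms indexed by $I$ and $J$ equal $0$ and $v$. Every other term involves an index outside $I\cap J$, so it is at most $\max(0,v)$. Hence $\Phi(g)=\max(0,v)$. This function vanishes outside $Q^\circ$ and has maximum $\epsilon$. Apply Lemma EC.2 with $p=d$. ∎

## EC.3. Convergence Rates of Sequential Sampling

We prove the upper bounds in Theorems 1 and 2. Suppose that all samples in Algorithm 1 are $\delta$-accurate. Then $f$ is feasible in Step 1, so $f_t(x_t)\ge f^*$. Let $P_t\in\mathcal P$ be the root polynomial of a tuple of pieces representing $f_t$.

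Every piece of $f_t$ is at least $f^*$ at $x_t$. Therefore
$$|P_t(x_t,f(x_t))|\ge(f^*-f(x_t))^k.$$
For $s<t$, one factor of $P_t(x_s,f(x_s))$ is $f(x_s)-f_t(x_s)$, whose modulus is at most $2\delta$. Each other factor has modulus at most $2b$.

Apply Proposition 2 to the points $(x_t,f(x_t))$. At the index $t$ that it provides, take $R=P_t$. This gives $(f^*-f(x_t))^k\le C(a_T+\sqrt T\delta)$. The output has the largest sample, so
$$f^*-f(\hat x)\le C(a_T+\sqrt T\,\delta)^{1/k}+2\delta. \tag{EC.4}$$

If $\sigma=0$, take $T=N$ and $\delta=0$. This proves Theorem 1.

If $\sigma>0$, take $T=\lceil N^{1/(2\nu+2)}\rceil$, use $n=\lfloor N/T\rfloor$ replications per point, and set $\delta=2\sigma\sqrt{(\log N)/n}$. Given the past, each sample is inaccurate with probability at most $2N^{-2}$. Failures thus contribute $O(1/N)$ to the expected gap. Both $a_T$ and $\sqrt T\delta$ are $\tilde O(N^{-\nu/(2\nu+2)})$, so (EC.4) proves Theorem 2. ∎

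## EC.4. Convergence Rates with a Limited Number of Stages

**Lemma EC.3.** *Let $g\in\mathcal B^k$, $f=\min_ig_i$, and $1\le j\le k$. Suppose that $z_1,\dots,z_j\in[-b,b]$ satisfy $|D_l^g(x;z_1,\dots,z_l)|\le e$ for all $l\le j$. Then*

(i) $f(x)\le\min_{l\le j}z_l+Ce^{1/k}$;

(ii) $|D^g_{j+1}(x;z_1,\dots,z_j,f(x))|\,\prod_{l\le j}|f(x)-z_l|\le Ce$.

*Proof.* Newton's interpolation formula, which is a polynomial identity, reads
$$P^g(x,y)=\sum_{l=1}^jD_l^g(x;z_1,\dots,z_l)\prod_{i<l}(y-z_i)+D^g_{j+1}(x;z_1,\dots,z_j,y)\prod_{i\le j}(y-z_i).$$
For $|y|\le b$, the sum has modulus at most $Ce$. Taking $y=z_l$ gives $|P^g(x,z_l)|\le Ce$. Hence some piece value is within $Ce^{1/k}$ of $z_l$, which proves (i). Taking $y=f(x)$ makes the left side zero, which proves (ii). ∎

### EC.4.1. Proof of Theorem 4

Run Algorithm 2 with $\gamma=N^{-\kappa}$. We may assume that $N$ is large. The tolerances satisfy
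$$N^{-1/4}=e_0\le e_1\le\dots\le e_k=\gamma^k.$$

**Step 1: Budget.** If $T_j$ points were added to $S_j$, each would violate (3) relative to its predecessors. This contradicts Proposition 2. Hence $|S_j|<T_j\le T_1=\lceil N^{3/16}\rceil$.

Use $\lceil N^{3/4}\rceil$ replications per point. The total is $O(N^{15/16})\le N$. All samples are $e_0$-accurate except with probability at most $2N\exp(-N^{1/4}/(2\sigma^2))$, and they are exact if $\sigma=0$. The exceptional event contributes $O(\gamma)$ to the expected gap. From now on, assume that it does not occur.

**Step 2: Each stage extracts a root.** Fix a representation $f=\min_ig_i$ with $g\in\mathcal B^k$. We prove by induction on $j$ that
$$|D_j^g(x;z_1(x),\dots,z_j(x))|\le e_j\qquad\text{for all }x\in A_j. \tag{EC.5}$$
Assume this for all earlier stages, and write $z(x)=(z_1(x),\dots,z_{j-1}(x))$.

We first show that $g\in\mathcal V_j$. Let $s\in S_j\cap A_j$. For every $l<j$,
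$$z_l(s)>Y_j+2\gamma\ge y_s+2\gamma\ge f(s)+\gamma.$$
Lemma EC.3(ii) therefore gives
$$|D_j^g(s;z(s),f(s))|\le Ce_{j-1}\gamma^{-(j-1)}.$$
For $j=1$, this holds because the left side is zero. Replacing $f(s)$ by $y_s$ changes the left side by at most $Ce_0$. For small $\gamma$, the result is at most $e_{j-1}\gamma^{-k}=\eta_j$. Thus $g\in\mathcal V_j$.

Next, choose arbitrary $g^{(1)},\dots,g^{(k)}\in\mathcal V_j$, one for each true piece, and put
$$R(x,z)=\prod_{i=1}^kD_j^{g^{(i)}}\bigl(x;z,g_i(x)\bigr).$$
By (2), $R\in\mathcal P$. At any $s\in S_j\cap A_j$, some piece has $g_i(s)=f(s)$. By the definition of $\mathcal V_j$, the corresponding factor has modulus at most $\eta_j+Ce_0$. The other factors are bounded, so $|R(s,z(s))|\le C\eta_j$.

Now let $x\in A_j\setminus S_j$. Inequality (3) held when $x$ was scanned. Every design point $s$ chosen before then has $U_{j-1}(s)\ge U_{j-1}(x)$, so it also belongs to $A_j$. Together with the bound on $S_j\cap A_j$, this gives
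$$|R(x,z(x))|\le C\bigl(a_{T_j}+\sqrt{T_j}\,\eta_j\bigr)\qquad\text{for all }x\in A_j. \tag{EC.6}$$

Since $\nu\ge\frac12$, we have $a_T=o(T^{-1/3})$, and hence $a_{T_j}=o(e_j^k)$. Since $\gamma^{-k}\le e_j^{-1}$, we have $\eta_j\le e_j^{4k-1}$, and hence $\sqrt{T_j}\,\eta_j\le2e_j^{5k/2-1}=o(e_j^k)$. For large $N$, the right side of (EC.6) is therefore at most $e_j^k$.

Fix $x\in A_j$, and let $\Delta(y)=\sup_{g'\in\mathcal V_j}|D_j^{g'}(x;z(x),y)|$. The hypotheses $g^{(i)}$ can be varied separately in (EC.6), so $\prod_i\Delta(g_i(x))\le e_j^k$. Since $z_j(x)$ minimizes $\Delta$ on $[-b,b]$, we obtain $\Delta(z_j(x))\le e_j$. Because $g\in\mathcal V_j$, this proves (EC.5).

**Step 3: Optimality gap.** Let $W$ be the larger of $Y_k$ and $\max_{A_k}U_k$, with $W=Y_k$ if $A_k$ is empty. Let $x^\circ$ maximize $f$ on $A_0$.

If $x^\circ$ is discarded in stage $j$, then $j\ge2$. By (EC.5) and Lemma EC.3(i),
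$$f(x^\circ)\le U_{j-1}(x^\circ)+C\gamma\le Y_j+C\gamma.$$
If $x^\circ\in A_k$, the same lemma gives $f(x^\circ)\le U_k(x^\circ)+C\gamma$. In either case, $f^*\le W+C\gamma$.

If the output is the best sampled point, then $f(\hat x)\ge W-e_0$. Otherwise $\hat x\in A_k$ and $U_k(\hat x)=W$. Lemma EC.3(ii), with $j=k$ and $D^g_{k+1}=1$, then gives
$$\prod_{l\le k}|f(\hat x)-z_l(\hat x)|\le C\gamma^k.$$
Some $z_l(\hat x)$ is thus within $C\gamma$ of $f(\hat x)$, so $f(\hat x)\ge W-C\gamma$. In both cases, $f^*-f(\hat x)\le C\gamma=CN^{-\kappa}$. ∎

### EC.4.2. Proof of Proposition 3

Fix a small $\gamma>0$. By Lemma EC.1(ii), there is a grid $G$ of size $O(\gamma^{-2d})$ with $\max_Gf\ge f^*-\gamma$ for all $f\in\mathcal F_k$. Choose an integer $T=\tilde O(\gamma^{-2k})$ with $T\ge1/\gamma$ and $C_0a_T<\gamma^k$. Put $n=\lceil T|G|^{1/r}\rceil$.

Say that a list $S$ *rules out* $x$ if $f'(x)\le\max_Sf+\gamma$ for every $f'\in\mathcal F_k$ that agrees with $f$ on $S$. This can be decided from the samples on $S$.

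We claim that in any list of $n+1$ points, at most $T$ entries are not ruled out by the other $n$. Set aside one entry with the largest value of $f$. Any other entry $x$ that is not ruled out has a witness $f'$ with $f'(x)>f(x)+\gamma$. The root polynomial of $f'$ vanishes at $(s,f(s))$ for every other entry $s$, and its modulus at $(x,f(x))$ exceeds $\gamma^k$. By Proposition 2, there are fewer than $T$ such entries. This proves the claim.

Start with all of $G$. In each of the first $r-1$ stages, sample $n$ independent uniform points from the surviving set, if it is nonempty, and discard the points that they rule out. By the claim and exchangeability, the expected fraction that survives a stage is at most $T/(n+1)\le|G|^{-1/r}$.

After $r-1$ stages, the expected number of survivors is at most $|G|^{1/r}$. By Markov's inequality, it exceeds $n$ with probability at most $1/T\le\gamma$. In the last stage, sample all survivors if there are at most $n$. Return the best sampled point.

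Outside the exceptional event, a maximizer of $f$ on $G$ has been sampled or ruled out, so the gap is at most $2\gamma$. The expected gap is therefore $O(\gamma)$, and the budget is $rn=\tilde O(\gamma^{-2k-2d/r})$. Solving for $\gamma$, with $\nu=\frac12$, completes the proof. ∎
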